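# Hilbert's Epsilon on Finite Structures: Undefinability of Order and the Strength of Extensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove two limits on Hilbert's epsilon-operator in classical first-order logic over finite structures. First, choice does not yield order. Finite sets can be equipped with choice functions so that each formula of the extensional epsilon calculus, even with parameters, defines only partial orders of bounded height. Hence no formula defines a linear order on all finite sets with choice. Second, extensionality adds expressive power. For sentences whose truth on finite structures does not depend on the witnesses, first-order logic is strictly weaker than intensional epsilon logic, which is strictly weaker than extensional epsilon logic. Without equality, all such intensional sentences are first-order definable, but the extensional ones are not. We also separate epsilon-invariance from order-invariance when invariance is required only on a particular class of finite structures. The lower bounds come from one sparse random construction whose limit has definable Skolem functions.

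## 1 Introduction

Hilbert's term $\varepsilon y.\varphi(\bar x,y)$ is governed by the critical axiom
$$\exists y\,\varphi(\bar x,y)\to\varphi(\bar x,\varepsilon y.\varphi(\bar x,y)).$$
This axiom does not say when two such terms have the same value. In the *intensional* calculus each formula has its own witness function. In the *extensional* calculus the witness depends only on the set that the formula defines. Molnár and Tóth [13] give a complete hyperdoctrinal semantics for an intuitionistic intensional calculus without equality. Their countermodels show that neither substitutivity nor extensionality of witnesses follows from its axioms. We ask what the missing equations contribute to expressive power, and what remains inexpressible once they are all present. We study both questions in two-valued finite models.

### 1.1 Choice on finite structures

Call a sentence *invariant* if its truth value does not depend on the witnesses. Over arbitrary structures, Craig interpolation makes every invariant sentence equivalent to an epsilon-free one, in either calculus [5, 12]. Otto [15] showed that this fails for extensional choice over finite structures. Upper bounds for the resulting logic on classes of bounded degree are studied by Aoki [2].

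A linear order supplies a choice function, by taking minima. Blass and Gurevich [4] raised the converse problem of defining order from choice on finite sets. Huuskonen and Hyttinen [10] answered several of their questions and proved that a linear order is almost surely definable from a random choice function. We know of no earlier answer to the question whether one formula can define a linear order for *every* choice function.

### 1.2 Results

The answer is negative. Theorem 6.1 gives a choice function on each finite set such that, for each formula, the partial orders it defines on these sets have bounded height. Parameters and orders on tuples are allowed.

For queries on finite structures that are defined by invariant sentences, Theorem 6.4 gives
$$\mathrm{FO}\subsetneq\mathrm{Inv}_{\rm int}\subsetneq\mathrm{Inv}_{\rm ext}.$$
In particular, invariant use of intensional epsilon is strictly weaker than invariant use of a linear order. In the equality-free language, which is the setting of [13], the elimination theorem survives in the finite: every intensionally invariant sentence is first-order definable (Theorem 6.3). Its extensional counterpart is false. Finally, Theorem 6.5 gives a class of finite structures on which order-invariant sentences express more than extensionally invariant ones.

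The proofs use finite structures whose ultraproducts have definable Skolem functions. For infinite structures one can add Skolem functions generically [11, 19]. A generic function, however, is surjective and not injective, so it has no finite approximation. We instead adapt the sparse random structures of Shelah and Spencer [17, 18] and their treatment by predimension [3, 9]. The new ingredient is a compact space of *levels*, built from digraphs of Anbalagan et al. [1]. A witness is usually chosen at a level above those of its arguments. This removes the critical exponents that random functions would otherwise produce.

## 2 Syntax and semantics

All structures are nonempty, and $\tau$ is a finite relational signature.

**Definition 2.1 (The epsilon language).** Terms and formulae are finite trees, defined simultaneously. Formulae are built from terms by the symbols of $\tau$, equality, connectives and quantifiers. A term is a variable or has the form $\varepsilon_\varphi(t_1,\dots,t_k)$, where the *label* $\varphi=\varphi(x_1,\dots,x_k,y)$ is a formula. A formula is *equality-free* if equality occurs neither in it nor in its nested labels. (Cf. [13, Sec. 2.1].)

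**Definition 2.2 (Interpretations).** An *intensional interpretation* on a structure $A$ assigns a function $A^k\to A$ to each symbol $\varepsilon_\varphi$, so that $\exists y\,\varphi(\bar a,y)$ implies $\varphi(\bar a,\varepsilon_\varphi(\bar a))$. A *choice function* is a map $\varepsilon:\mathcal P(A)\to A$ with $\varepsilon(S)\in S$ for nonempty $S$. It induces the *extensional interpretation*
$$\varepsilon_\varphi(\bar a)=\varepsilon(\{b:\varphi(\bar a,b)\}).$$

An intensional interpretation of some symbols, including all symbols in their labels, extends to the remaining symbols by recursion on nesting.

**Definition 2.3 (Invariance).** A sentence is *intensionally invariant* if, on each finite structure, it has the same truth value under all intensional interpretations. The classes of finite structures defined by such sentences form $\mathrm{Inv}_{\rm int}$. Define $\mathrm{Inv}_{\rm ext}$ likewise from choice functions. Define $\mathrm{Inv}_<$ from first-order sentences that use an arbitrary linear order. Then
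$$\mathrm{FO}\subseteq\mathrm{Inv}_{\rm int}\subseteq\mathrm{Inv}_{\rm ext}\subseteq\mathrm{Inv}_<.$$

**Notation 2.4 (Blow-ups).** Put $[N]=\{1,\dots,N\}$. The structure $A[N]$ has universe $A\times[N]$, and its relations are pulled back along the first projection. We write $A\equiv_kA'$ for agreement on first-order sentences of quantifier rank at most $k$.

## 3 Weighted configurations

### 3.1 Levels

We use two published results.

- For every $s$ there is a finite digraph $D_s$ with no directed cycle of length at most $s$, in which any set of at most $s$ vertices has a common out-neighbour. This is [1, Thm. 4.4] with the arcs reversed; it rests on a theorem of Haight [7].
- Every real interval with interior contains a Cantor set of algebraically independent numbers [14].

**Proposition 3.1 (The level space).** *There are a nonempty compact metrizable zero-dimensional space $Z$, a strict partial order $\prec$ on $Z$, and a continuous injection $\alpha:Z\to[1,2]$ with the following properties.*

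1. *For every $k\ge1$ and nonempty open $V\subseteq Z$, there is a continuous $m:Z^k\to V$ with $z_i\prec m(z_1,\dots,z_k)$ for all $i$.*
2. *The numbers $\alpha(z)$, together with $1$, are linearly independent over $\mathbb Q$.*

*Proof.* Let $Z=\prod_sD_s$. Write $z\to w$ if $(z_s,w_s)$ is an arc for all but finitely many $s$. A cycle of $\to$ would give cycles of bounded length in all large $D_s$. Hence the transitive closure $\prec$ of $\to$ is a strict order.

For (1), fix at least $k$ initial coordinates of $m$ so that its values lie in $V$. In each later coordinate, select a common out-neighbour of the corresponding coordinates of the arguments. For (2), embed $Z$ in an algebraically independent Cantor set. ∎

A *box* is a finite product of nonempty clopen subsets of $Z$. There are countably many boxes.

### 3.2 Edges and weights

We shall construct a list $\sigma_1,\sigma_2,\dots$ of *edge types*. An edge records a value of a partial, tuple-valued function. Each type $\sigma$ comes with the following data:

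- a finite shape $P_\sigma$, as defined next, whose edges have earlier types;
- a nonempty proper subset $S_\sigma$ of its vertices;
- a box $O_\sigma$ and a first-order $\tau$-formula $\theta_\sigma$, with coordinates and variables indexed by these vertices;
- a continuous function $\kappa_\sigma:O_\sigma\to(0,\infty)$.

**Definition 3.2 (Shapes and configurations).** A *shape* consists of vertices, edges, and a function $\mathrm{ch}$ selecting a member of each nonempty finite set of vertices. A *copy* of one shape in another is an injection preserving $\mathrm{ch}$ and edges; it need not reflect edges. An *edge of type $\sigma$* is a copy $h$ of $P_\sigma$, marked with $\sigma$. Its *source* is $h|S_\sigma$. Two edges with the same type and source must coincide.

A *configuration* is a shape with a level map $\ell$ into $Z$ such that $\ell\circ h\in O_\sigma$ for every $\sigma$-edge $h$. A *colouring* in a $\tau$-structure $A$ is a map $\mathrm{col}$ into $A$ such that $\mathrm{col}\circ h$ satisfies $\theta_\sigma$ for every such edge. An *embedding* is a copy that preserves levels and colours.

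A configuration is *finite* if it has finitely many vertices and edges. Its *weight* is then
$$\delta(C)=\sum_{v}\alpha(\ell v)-\sum_{\sigma\text{-edges }h}\kappa_\sigma(\ell\circ h),$$
where the second sum ranges over all types. Put $\delta(C/B)=\delta(C)-\delta(B)$.

A *subconfiguration* consists of some vertices and some edges that together form a configuration. For a vertex set $X$, the *restriction* $C\cap X$ keeps all edges of $C$ lying inside $X$. Unions and intersections of subconfigurations are taken on both vertices and edges, so
$$\delta(E\cup F)+\delta(E\cap F)=\delta(E)+\delta(F).\tag{Mod}$$
The admissible level maps on a finite shape form a compact set, on which $\delta$ is continuous.

**Definition 3.3 (Strong subsets).** Let $X$ be a set of vertices of $C$, identified with its restriction.

- $X\le C$ means that $\delta(E)>\delta(E\cap X)$ for every finite subconfiguration $E$ not contained in $X$.
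- $X$ is *source-closed* if every edge with source in $X$ lies inside $X$.
- A finite $C$ is *rigid over* $X$ if no restriction $D$ with $X\subseteq D\subsetneq C$ satisfies $D\le C$.

For finite $C$, the condition $X\le C$ says that $\delta(D/X)>0$ for every restriction $D\supsetneq X$. This is because edge weights are positive.

The *domain* of $\sigma$ in a coloured configuration consists of the copies of $S_\sigma$ whose levels extend to a point of $O_\sigma$ and whose colours extend to a solution of $\theta_\sigma$. The configuration is *complete* if, for every $\sigma$, each such copy is the source of a $\sigma$-edge.

**Definition 3.4 (Patterns and admissible types).** A *pattern* is a quadruple $(P,S,O,\theta)$ with $P$ a finite shape and $\varnothing\ne S\subsetneq P$. Every point of the box $O$ must make $P$ a configuration with $S\le P$. The formula $\theta$ must include the colour conditions of the edges of $P$ as conjuncts. Write $\Delta=\delta(P/S)$, a positive continuous function on $O$.

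A type is *admissible* if its first four data form a pattern and $\kappa$ satisfies the following conditions.

- **(K1)** $\kappa\ge\Delta$. Every level map on $S$ that extends to a point of $O$ has an extension in $O$ at which $\kappa=\Delta$.
- **(K2)** Each value $\kappa(\ell)$ is a rational linear combination of $1$ and of numbers $\alpha(z)$ with $z\succ\ell(v)$ for all $v\in S$.

**Lemma 3.5 (No critical extensions).** *Suppose that all types occurring in $C$ are admissible.*

1. *If $X\le C$, then $X$ is source-closed.*
2. *If $C$ is finite and $B\subsetneq C$ is a source-closed restriction, then $\delta(C/B)\ne0$.*
3. *For a fixed finite shape, $|\delta(C/B)|$ in (2) has a positive lower bound independent of the levels. The conditions "$B\le C$" and "$C$ is rigid over $B$" define clopen sets of level maps.*
4. *For every restriction $B$ of a finite $C$, there is a restriction $D$ with $B\subseteq D\le C$ that is rigid over $B$.*

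*Proof.* (1) Let $h$ be an edge with pattern $(P,S,O,\theta)$ and source in $X$. Let $E$ consist of $h(P)$ and $h$, and put $P_0=h^{-1}(X)\supseteq S$. If $P_0\ne P$, then
$$\delta(E)-\delta(E\cap X)=\delta(P/P_0)-\kappa=\Delta-\delta(P_0/S)-\kappa\le0,$$
contrary to $X\le C$.

(2) Choose $z$ minimal under $\prec$ among the levels of $C\setminus B$. Every edge not inside $B$ has a source vertex outside $B$. By (K2), its weight does not involve $\alpha(z)$. The coefficient of $\alpha(z)$ in $\delta(C/B)$ is therefore the number of vertices of $C\setminus B$ at level $z$. It is positive, so Proposition 3.1(2) applies.

(3) The bound follows by compactness. By (1) and (2), the condition $B\le C$ either fails for all levels or is determined by the signs of finitely many nonvanishing continuous functions. Rigidity is a Boolean combination of such conditions.

(4) Among the restrictions containing $B$ that have least weight, take one with the most vertices. ∎

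**Proposition 3.6 (The list of types).** *There is a list of admissible types in which every pattern built from listed types belongs to infinitely many types.*

*Proof.* Only countably many patterns arise, so it suffices to construct $\kappa$ for a pattern over admissible types. By Proposition 3.1(1), choose levels for $P\setminus S$ continuously from the levels of $S$, within $O$ and above all levels of $S$. Let $F\subseteq O$ be the graph of this map.

On $F$, the function $\Delta$ satisfies (K2). This is clear for the vertex terms. Each edge of $P$ not inside $S$ has a source vertex in $P\setminus S$, by Lemma 3.5(1). For its weight, use (K2) for its own type and transitivity of $\prec$.

Put $\kappa=\Delta$ on $F$. Partition the open set $O\setminus F$ into clopen sets $U_1,U_2,\dots$. On $U_s$, let $\kappa$ be locally constant and rational, with $\Delta\le\kappa\le\Delta+2^{-s}$. Then $\kappa-\Delta$ is a uniformly convergent sum of continuous functions, and (K1) and (K2) hold. ∎

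Fix such a list.

**Example 3.7 (A unary function).** Take $P=\{x,y\}$ and $S=\{x\}$, with no edges and no conditions on levels or colours. The type describes a unary function, and $\Delta=\alpha(\ell y)$. A cycle of this function has weight at most $0$ by (K1), hence negative weight by Lemma 3.5(2). In the finite models below, its cycles will therefore all be long.

## 4 The finite models and their limit

### 4.1 Counting extensions

Call a sequence $(A_i,N_i)$ *regular* if the $A_i$ are finite $\tau$-structures, $N_i\to\infty$, and $|A_i|=N_i^{o(1)}$. Fix one, and put $n=n_i=N_i^{1/\max\alpha}$. Error terms refer to $i\to\infty$. They may depend on the shapes involved, but are uniform in levels, colours and embeddings.

Choose finite sets $Z_i\subseteq Z$ of size $n^{o(1)}$ that converge to $Z$ in the Hausdorff metric. Colour $A_i[N_i]$ by the first projection. Within each colour, give level $z\in Z_i$ to $\lfloor n^{\alpha(z)}/|Z_i|\rfloor$ elements. Put the remaining elements at a level of $Z_i$ where $\alpha$ is largest. Each colour then has $n^{\alpha(z)+o(1)}$ elements at level $z$.

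**Proposition 4.1 (The finite models).** *One can add $\mathrm{ch}$ and edges to $A_i[N_i]$, obtaining coloured configurations $M_i$, with the following properties. For every finite shape $C$, restriction $B$ and type $\sigma$, and all large $i$:*

- *(a) No copy of $C$ in $M_i$ has negative weight.*
- *(b) Suppose $C$ is made a coloured configuration with levels in $Z_i$, colours in $A_i$ and $B\le C$. Then every embedding of $B$ in $M_i$ extends to $n^{\delta(C/B)+o(1)}$ embeddings of $C$.*
- *(c) Every copy of $B$ extends to $O(1)$ copies of $C$ that are rigid over $B$.*
- *(d) Every member of the domain of $\sigma$ is the source of a $\sigma$-edge.*

*(Cf. [18] for the counting of extensions in random graphs.)*

*Proof.* We add $\mathrm{ch}$ and then the types one at a time, proving the assertions for shapes that use the types added so far. Later stages do not affect these assertions.

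*Consequences of (a) and (b).* Suppose there are very many copies as in (c). By the sunflower lemma, many of them agree on some $D$ with $B\subseteq D\subsetneq C$ and have disjoint images elsewhere. An edge is determined by its source, so $D$ is source-closed in $C$. By rigidity and Lemma 3.5, each copy contains an extension of $D$ of relative weight at most $-\gamma$, where $\gamma>0$ depends only on the shape. A bounded number of these extensions have a union of negative weight. Thus (a) implies (c).

Combining (b), (c) and Lemma 3.5(4) gives the following bound for an arbitrary restriction $D$ of $C$:
$$\#\{\text{extensions of an embedding of }D\text{ to }C\}\le n^{\delta(C/D')+o(1)}\quad\text{for some }D\subseteq D'\subseteq C.\tag{U}$$

*Adding a type.* Suppose the earlier stages are fixed, and let $\sigma$ be the next type. Independently for each member of its domain, choose an extension to a copy $h$ of $P_\sigma$ with levels in $O_\sigma$ and colours satisfying $\theta_\sigma$. Choose $h$ with probability proportional to $n^{-\kappa_\sigma(\ell\circ h)}$, and make it an edge.

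By (b), the normalizing sum has $n^{o(1)}$ groups of terms, one for each assignment of levels and colours, and each group contributes $n^{\Delta-\kappa_\sigma+o(1)}$. By (K1), uniform continuity and the choice of $Z_i$, the sum is $n^{o(1)}$. Hence (d) holds, and each possible edge $h$ is chosen with probability $n^{-\kappa_\sigma(\ell\circ h)+o(1)}$.

Write $C^-$ for $C$ without its $\sigma$-edges. If $C^-$ embeds, then (a) and Lemma 3.5(2) at the previous stage give $\varnothing\le C^-$. By (b), the expected number of embeddings of $C$ is $n^{\delta(C)+o(1)}$. Negative weights are bounded away from $0$, and there are $n^{o(1)}$ assignments of levels and colours. So (a) holds for this shape with probability tending to $1$.

For (b), let $B\le C$. Then $B^-\le C^-$. Fix an embedding $j_0$ of $B^-$. For each extension $j$ to $C^-$, let $I_j$ indicate that $j$ maps all $\sigma$-edges not inside $B$ to edges. These edges have distinct sources, so $\Xi=\sum_jI_j$ has mean
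$$\mu=n^{\delta(C/B)+o(1)}.$$
Each of these sources contains a vertex outside $B$. Thus $I_j$ is independent of any family of indicators whose maps share no vertex with $j$ outside $j_0(B)$.

Fix $p$ and expand $\mathbb E(\Xi-\mu)^{2p}$ as a sum over tuples $(j_1,\dots,j_{2p})$. A tuple contributes only if each member shares a vertex outside $j_0(B)$ with another member. After reordering, at least $p$ members share such a vertex with an earlier member.

Let $D_t$ be the set of vertices that $j_t$ sends into $j_0(B)$ or into the image of an earlier member. Let $q_t$ be the product of the probabilities of the $j_t$-images of the $\sigma$-edges not inside $D_t$. The edges counted for different $t$ are distinct. Distinct prescribed edges are independent unless two of them are incompatible. Hence
$$\Bigl|\mathbb E\prod_t(I_{j_t}-\mathbb EI_{j_t})\Bigr|\le2^{2p}\prod_tq_t.$$

Given the earlier members, there are $O(1)$ possibilities for $D_t$ and $j_t|D_t$. For each of them, (U) for $C^-$ bounds the sum of $q_t$ over $j_t$ by $n^{\delta(C/D')+o(1)}$, for some $D'\supseteq D_t$. We have $\delta(C/D')\le\delta(C/B)$. If $D_t\ne B$, Lemma 3.5(3) improves this by a fixed $\gamma>0$. Consequently,
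$$\mathbb E(\Xi-\mu)^{2p}\le\mu^{2p}n^{-p\gamma+o(1)},\qquad \Pr(|\Xi-\mu|>\mu/2)\le n^{-p\gamma+o(1)}.$$
There are $n^{O(1)}$ choices of $j_0$, levels and colours. For large $p$, a union bound gives (b) for this shape with probability tending to $1$.

There are countably many shapes. For each $i$, fix an outcome satisfying the assertions for an initial part of a list of them, with the length of that part tending to infinity.

*The first stage.* Choose $\mathrm{ch}$ uniformly and independently on all nonempty subsets. Without edges, (a) is trivial. There are $n^{\delta(C/B)+o(1)}$ injective extensions preserving levels and colours, and each preserves $\mathrm{ch}$ with a fixed positive probability. The same moment calculation, with $q_t=1$, proves (b). Any further event of probability tending to $1$ may also be imposed at this stage. ∎

### 4.2 Closed sets

Let $L$ be the countable language with the following symbols: those of $\tau$, the relation of having the same colour, the functions $\mathrm{ch}\{x_1,\dots,x_k\}$ for each fixed $k$, a predicate "$\ell(x)\in U$" for each clopen $U$, and a relation for each edge type.

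A *limit* is an ultraproduct $M$ of the $L$-structures $M_i$ by a nonprincipal ultrafilter. It is $\aleph_1$-saturated. The clopen predicates determine a level for each element. Thus $M$ is a configuration coloured in the ultraproduct $A^*$ of the $A_i$. By Proposition 4.1, it is complete and its finite subconfigurations have nonnegative weight.

Call $X\subseteq M$ *closed* if $X\le M$. Closed sets are source-closed, hence complete. The empty set is closed by Lemma 3.5(2).

**Lemma 4.2 (Algebraic closure).** *Every algebraically closed subset of $M$ is closed. Moreover, $\operatorname{acl}=\operatorname{dcl}$ on subsets of $M$.*

*Proof.* Let $X$ be algebraically closed and let $E$ be a finite subconfiguration. Choose $D\le E$ rigid over $E\cap X$. Rigidity is a clopen condition, so Proposition 4.1(c) and Łoś's theorem make $D$ algebraic over $E\cap X$. Hence $E\cap X=D\le E$.

The elements of a finite definable set are definable over the same parameters: apply $\mathrm{ch}$, remove the selected element, and repeat. ∎

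For a finite vertex set $S$ of a configuration $Y$, put
$$d_Y(S)=\inf\{\delta(C):C\text{ is a finite subconfiguration of }Y\text{ containing }S\}.$$
An embedding $j:Y\to M$ is *tight* if $\delta(E)\ge d_Y(S)$ whenever $S$ is finite and $E$ is a finite subconfiguration of $M$ containing $jS$.

For countable $Y$, tightness is a countable set of first-order conditions on $j$. Each condition names a set $S$, a finite shape $E\supseteq S$, and a clopen set of level maps on which $\delta(E)<d_Y(S)$. It says that no copy of $E$ with such levels extends $j|S$.

**Lemma 4.3 (Tight images).** *A tight embedding $j:Y\to M$ reflects edges, and $\delta(E)\ge\delta(E\cap jY)$ for every finite subconfiguration $E$ of $M$. If $Y$ is complete, then $jY$ is closed.*

*Proof.* Let $E_0$ consist of the vertices and edges of $E$ that come from $Y$. Let $S$ be the preimage of its vertex set. Given $\eta>0$, choose $C\supseteq S$ in $Y$ with $\delta(C)<d_Y(S)+\eta$. Adding the edges of $j^{-1}E_0$ to $C$ can only lower its weight, so we may assume $jC\cap E=E_0$. Then
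$$d_Y(S)\le\delta(jC\cup E)=\delta(C)+\delta(E)-\delta(E_0).$$
Hence $\delta(E)\ge\delta(E_0)$. An edge inside $jY$ that does not come from $Y$ would violate this inequality. So $j$ reflects edges and $E_0=E\cap jY$.

If $Y$ is complete, then $jY$ is source-closed. Lemma 3.5(2) makes the inequality strict unless $E$ lies in $jY$. ∎

**Proposition 4.4 (Extension of embeddings).** *Let $X\subseteq M$ be countable and closed. Let $Y$ be a countable configuration, coloured in $A^*$, which contains $X$ as a restriction and satisfies $X\le Y$. Then the identity on $X$ extends to a tight embedding of $Y$ in $M$.*

*Proof.* By saturation, it suffices to treat a finite subconfiguration $C$ of $Y$ and the tightness conditions for subsets $S$ of $C$. Put $B=C\cap X$, so that $B\le C$. We first find an embedding $j$ of $C$, fixing $B$, such that
$$\delta(E)-\delta(E\cap X)\ge\delta(C/B)\quad\text{for every finite subconfiguration }E\supseteq jC\text{ of }M.\tag{G}$$

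Since $X$ is closed, a failure of (G) is witnessed by the following data:

- a finite subconfiguration $B'\supseteq B$ of $X$;
- a finite shape $E$ having $B'$ as a restriction, and an injection $\iota:C\to E$ fixing $B$;
- a clopen set of level maps on which $B'\le E$ and $\delta(E/B')<\delta(C/B)$.

Here $j=g\circ\iota$ for a copy $g$ of $E$ that fixes $B'$ and has such levels. There are countably many sets of data. By compactness and Proposition 4.1(b), each accounts for at most $n^{\delta(C/B)-\gamma+o(1)}$ maps in $M_i$, for some $\gamma>0$.

On the other hand, approximate the levels of $C\setminus B$ in $Z_i$ and represent its colours in $A_i$. Along the ultrafilter, Proposition 4.1(b) gives $n^{\delta(C/B)+o(1)}$ embeddings over the representatives of $B$. So finitely many sets of data can be avoided at once. Saturation gives (G).

Apply (G) to $E=jC$. Since $B\le C$, it shows that $j(C\setminus B)$ avoids $X$.

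Now let $S\subseteq C$ and let $E$ be any finite subconfiguration containing $jS$. Put $G=E\cup jC$ and $F=(G\cap X)\cup jC$. By (Mod) and (G),
$$\delta(F)=\delta(G\cap X)+\delta(C/B)\le\delta(G).$$
As $G=E\cup F$, (Mod) gives $\delta(E)\ge\delta(E\cap F)$. The map $\mathrm{id}\cup j$ identifies the vertices and edges of $(G\cap X)\cup C\subseteq Y$ with those of $F$, preserving weights. Hence $\delta(E\cap F)\ge d_Y(S)$. ∎

**Proposition 4.5 (The theory of the limit).** *Let $M,M'$ be limits of regular sequences whose colour structures are elementarily equivalent. An isomorphism between countable closed subconfigurations is elementary, provided it induces an elementary map on colours. In particular, $M\equiv M'$.*

*Proof.* These isomorphisms have the back-and-forth property. Given one from $X'\subseteq M'$ to $X\subseteq M$ and an element $y\in M'$, put $Y=\operatorname{acl}(X'y)$. This is a countable complete configuration with $X'\le Y$. By saturation of $A^*$, extend the elementary map on colours to the colours of $Y$. Now apply Proposition 4.4 and Lemma 4.3. The other direction is symmetric. The empty map gives the last assertion. ∎

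**Corollary 4.6 (Finite tests).** *Let $Y\subseteq M$ be countable and closed, and let an $L$-formula $\psi$ hold of a tuple $\bar y$ from $Y$. There are a finite subconfiguration $C\subseteq Y$ containing $\bar y$, a box $O$ containing its level map, a formula $\theta$ true of its colours, an integer $t$, and $\gamma>0$ with the following property.*

*We have $\psi(j\bar y)$ for every copy $j$ of $C$ in $M$ whose levels lie in $O$, whose colours satisfy $\theta$, and for which*
$$\delta(E)\ge d_Y(S)-\gamma\tag{T}$$
*whenever $S\subseteq C$ and $E\supseteq jS$ is a subconfiguration with at most $t$ vertices and with types among $\sigma_1,\dots,\sigma_t$.*

*Proof.* Consider the conditions saying that $j$ is a tight copy of $Y$ with the same levels and the same first-order type of colours. By Lemma 4.3 and Proposition 4.5, they imply $\psi(j\bar y)$. By saturation, finitely many of them suffice. Each tightness condition concerns a compact set of level maps on which $\delta(E)<d_Y(S)$. Thus (T) implies these finitely many conditions when $t$ is large and $\gamma$ is small. ∎

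The conclusion persists when we enlarge $C$, shrink $O$ or strengthen $\theta$.

## 5 Definable witnesses

**Proposition 5.1 (Skolem functions).** *Let $X\subseteq M$ be nonempty, countable and closed. Every nonempty subset of $M$ definable over $X$ meets $X$. Consequently, every $L$-formula $\varphi(\bar x,y)$ with $\bar x$ nonempty has a Skolem function definable without parameters.*

*Proof.* Suppose $\varphi(\bar a,y)$ holds, where $\bar a$ is a nonempty tuple from $X$ and $y\notin X$. Put $Y=\operatorname{acl}(Xy)$. Take $C,O,\theta,t,\gamma$ from Corollary 4.6, and put $B=C\cap X$. Then $B\le C$. Shrink $O$ and strengthen $\theta$ so that $(C,B,O,\theta)$ is a pattern. We may also assume that the weight of each subconfiguration of $C$ varies by less than $\gamma/3$ on $O$.

Infinitely many types after $\sigma_t$ have this pattern, and the inclusion of $B$ lies in their domains. Let $j_1,j_2,\dots$ be the corresponding edges. Their images lie in $X$, and their weights satisfy $\kappa_s\ge\delta(j_sC/B)$. It suffices to show that some $j_s$ satisfies (T).

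Suppose not, and choose $S_s\subseteq C$ and $E_s\supseteq j_sS_s$ violating (T). Replacing $E_s$ by $E_s\cap X$ does not increase its weight, so assume $E_s\subseteq X$. The configurations $G_s=E_s\cup j_sC$ have boundedly many vertices and edges, and contain none of the edges $j_1,j_2,\dots$. Pass to an infinite subsequence in which any two of them intersect in the same configuration $K$. We may also assume that the set $D$ of vertices sent into $K$ by $j_s$, and the map $j_s|D$, do not depend on $s$.

We claim that $D=B$. Otherwise, take the union of $r$ of the configurations $j_sC$, together with their edges $j_s$. Its weight is
$$\delta(j_sD)+\sum_s\bigl(\delta(j_sC/j_sD)-\kappa_s\bigr)\le\delta(j_sD)-r\,\delta(j_sD/B).$$
Here $j_sD$ does not depend on $s$, and $\delta(j_sD/B)>0$. The weight is negative for large $r$, which is impossible.

Next take unions of the $G_s$ with their edges $j_s$. Their weights have the form $\delta(K)+\sum_s(\delta(G_s/K)-\kappa_s)$ and are nonnegative. So, for some $s$,
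$$\delta(G_s/K)\ge\delta(j_sC/B)-\gamma/3.$$
Put $F=K\cup j_sC$. Since $K\cap j_sC=B$, this inequality says $\delta(G_s)\ge\delta(F)-\gamma/3$. Since $G_s=E_s\cup F$, (Mod) gives
$$\delta(E_s)\ge\delta(E_s\cap F)-\gamma/3.$$
The map $\mathrm{id}\cup j_s$ identifies $K\cup C\subseteq Y$ with $F$. It changes the weight of any subconfiguration by less than $\gamma/3$, and the preimage of $E_s\cap F$ contains $S_s$. Hence $\delta(E_s)\ge d_Y(S_s)-2\gamma/3$, a contradiction.

For the last assertion, take $X=\operatorname{acl}(\bar a)=\operatorname{dcl}(\bar a)$. Every satisfiable instance $\varphi(\bar a,y)$ has a witness given by a definable function of $\bar a$. By saturation, finitely many functions suffice. Use the first that gives a witness. ∎

For the rest of this section, $\tau$ is empty and every $A_i$ is a single point, so colours play no role.

**Proposition 5.2 (Closing a cycle).** *Let $X\subseteq M$ be countable and algebraically closed. Suppose $\bar a,\bar b,\bar a',\bar b'$ have the same type over $X$, and*
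$$\operatorname{acl}(X\bar a)\cap\operatorname{acl}(X\bar b)=X=\operatorname{acl}(X\bar a')\cap\operatorname{acl}(X\bar b').$$
*Let $\psi,\psi'$ be formulae over $X$ such that $\psi(\bar a,\bar b)$ and $\psi'(\bar a',\bar b')$ hold. Then there are $r\ge3$ and tuples $\bar c_i$ in $M$, indexed modulo $r$, such that $\psi'(\bar c_0,\bar c_1)$ holds and $\psi(\bar c_i,\bar c_{i+1})$ holds for every $i\ne0$.*

*Proof.* Put $Q=\operatorname{acl}(X\bar a\bar b)$ and $Q'=\operatorname{acl}(X\bar a'\bar b')$. Apply Corollary 4.6 to these sets and the two formulae, including their parameters in the tuples. Use a common $t\ge1$, and put $r=t+3$.

The four closures in the hypothesis are isomorphic over $X$ by maps matching the four tuples. Take a copy $Q_0$ of $Q'$ and copies $Q_1,\dots,Q_{r-1}$ of $Q$, all over $X$. Glue the second closure in $Q_i$ to the first closure in $Q_{i+1}$, and call the result $Y_{i+1}$. Let $W$ be the union, with no further edges and with $\mathrm{ch}$ extended arbitrarily. Each $Y_i$ is source-closed in both adjacent pieces, so an edge of $W$ is still determined by its source.

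For every finite subconfiguration $G$ of $W$,
$$\delta(G)-\delta(G\cap X)=\sum_i\bigl(\delta(G\cap Q_i)-\delta(G\cap Y_i)\bigr).$$
Since $Y_i\le Q_i$, this gives $X\le W$. Let $j:W\to M$ be a tight embedding over $X$. We check (T) on each $Q_i$.

Let $S\subseteq Q_i$, and let $E\supseteq jS$ have at most $t$ vertices. By Lemma 4.3, $\delta(E)\ge\delta(G)$ for $G=j^{-1}(E\cap jW)$. The sets $Y_k\setminus X$ are pairwise disjoint, so $G$ avoids one of them with $k\ne i,i+1$. Cutting the cycle there, with indices taken cyclically, gives
$$\delta(G)-\delta(G\cap Q_i)=\sum_{s=i+1}^{k-1}\bigl(\delta(G\cap Q_s)-\delta(G\cap Y_s)\bigr)+\sum_{s=k}^{i-1}\bigl(\delta(G\cap Q_s)-\delta(G\cap Y_{s+1})\bigr).$$
Every term is nonnegative. Thus $\delta(E)\ge\delta(G\cap Q_i)\ge d_{Q_i}(S)$, and (T) holds. Let $\bar c_i$ be the image of the distinguished tuple of $Y_i$. ∎

We use the following standard form of P. M. Neumann's separation lemma (cf. [8, Sec. 4.2]). Let $U$ and $V$ be countable sets in an $\aleph_1$-saturated structure with a countable language, where $U$ may contain imaginaries. Every finite tuple's type over $U$ has a realization $\bar b$ with $\operatorname{acl}(U\bar b)\cap V\subseteq\operatorname{acl}(U)$.

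**Proposition 5.3 (Definable choice).** *For every $L$-formula $\varphi(\bar x,y)$, there is a function $F(\bar x,w)$, definable without parameters, with the following property. The value $F(\bar a,c)$ depends only on $c$ and the set $\varphi(\bar a,M)$, and belongs to that set if it is nonempty.*

*Proof.* Fix $\bar a$ and $c$ with $S=\varphi(\bar a,M)$ nonempty. Let $e$ be the class of $\bar a$ under the relation of defining the same set. Let $X$ consist of the elements of $M$ algebraic over $e,c$. It is nonempty, countable and algebraically closed.

Neumann's lemma over $X\cup\{e\}$ gives a tuple $\bar b$ that has the type of $\bar a$ over $X$, also defines $S$, and satisfies $\operatorname{acl}(X\bar a)\cap\operatorname{acl}(X\bar b)=X$.

Suppose that two realizations of this type define different sets. By Neumann's lemma, choose a third whose closure over $X$ meets their closures only in $X$. It defines a different set from one of them. Apply Proposition 5.2 with "defines the same set" as $\psi$ and its negation as $\psi'$. The resulting cycle contradicts transitivity of equality.

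Thus all realizations define $S$. By saturation, $S$ is definable over $X$. By Proposition 5.1 it meets $X$, and therefore meets a finite set definable over $e,c$. Applying $\mathrm{ch}$ to that intersection gives a member of $S$ definable over $e,c$.

By saturation, finitely many definable functions of $e,c$ cover all cases. Use the first that gives a member of $S$, and use $c$ when $S$ is empty. ∎

**Proposition 5.4 (No strict order property).** *Every strict partial order on tuples that is definable in $M$ with parameters has finite height.*

*Proof.* Suppose $\psi(\bar x,\bar y,\bar p)$ defines one with arbitrarily long chains. Ramsey's theorem and saturation give an increasing sequence $\bar a_0,\bar a_1,\dots$ indiscernible over $\bar p$. Put
$$X=\operatorname{acl}(\bar p\bar a_0)\cap\operatorname{acl}(\bar p\bar a_1).$$
By Lemma 4.2, each element of $X$ has the form $f(\bar a_0)=g(\bar a_1)$, with $f,g$ definable over $\bar p$. Indiscernibility gives $f(\bar a_0)=g(\bar a_2)=f(\bar a_1)$. Hence $\bar a_0$ and $\bar a_1$ have the same type over $X$.

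Apply Proposition 5.2 with both pairs equal to $(\bar a_0,\bar a_1)$ and $\psi'=\psi$. It gives a cycle in a strict order, which is impossible. ∎

## 6 Logical strength and separation

### 6.1 Choice does not define order

Apply Proposition 4.1 with $\tau$ empty and every $A_i$ a point, obtaining structures $M_N$ on $[N]$. For later use, let $R_N(u,v,x)$ mean that $u,v,x$ are distinct and $\mathrm{ch}\{u,v,x\}=x$.

**Theorem 6.1 (Undefinability of order).** *There are choice functions $\varepsilon_N$ on $[N]$, for $N\ge1$, such that the following hold in $([N],R_N,\varepsilon_N)$.*

1. *For every epsilon formula $\psi(\bar x,\bar y,\bar z)$ there is an integer $h$ with this property. Whenever $\psi$ defines a strict partial order, for some $N$ and some value of $\bar z$, its chains have at most $h$ members.*
2. *Every epsilon sentence has the same truth value for all sufficiently large $N$.*

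*In particular, no formula of the extensional epsilon calculus with equality defines a linear order on all finite sets with a choice function, even with parameters.*

*Proof.* By Proposition 4.5, all limits of the $M_N$ have the same theory $T$. Therefore each sentence of $T$ holds in $M_N$ for all large $N$.

Enumerate the epsilon symbols so that each label $\varphi_s$ contains only earlier symbols. We define functions $G_s(\bar x,w)$ in $T$ recursively. Let $\varphi_s^\circ(\bar x,y,w)$ be the $L$-translation of $\varphi_s$ using the earlier functions. If the set defined by $\varphi_s^\circ(\bar x,y,w)$ is also defined by an instance of an earlier $\varphi_r^\circ$ with the same $w$, use the value already assigned to that set. Otherwise use Proposition 5.3.

For each $s$, the theory $T$ says that, for every $w$, the functions $G_1,\dots,G_s$ determine a partial choice function.

Fix a complete $1$-type of $T$ and enumerate its formulae. Let $s(N)\le N$ be largest such that the preceding statement for $s(N)$ holds in $M_N$, and some $w_N$ satisfies the first $s(N)$ formulae of the type. Then $s(N)\to\infty$. Extend the partial choice function given by $w_N$ to $\varepsilon_N$.

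For large $N$, any fixed epsilon formula is now equivalent to its $L$-translation with parameter $w_N$. The choice of $w_N$ gives (2). If (1) failed, chains of unbounded length would occur along a sequence $N\to\infty$. An ultraproduct along that sequence would contradict Proposition 5.4. ∎

### 6.2 Intensional and extensional invariance

**Theorem 6.2 (Intensional choice on blow-ups).** *For every epsilon sentence $\chi$ over $\tau$, possibly with equality, there is an integer $k$ with the following property. Let $A\equiv_kA'$ be finite, $N\ge(2|A|)^k$ and $N'\ge(2|A'|)^k$. Then $A[N]$ and $A'[N']$ have intensional interpretations that give $\chi$ the same truth value.*

*Proof.* Otherwise choose a counterexample $A_k,A'_k,N_k,N'_k$ for each $k$. Both sequences are regular. Form their limits $M,M'$ with the same ultrafilter. The colour structures are elementarily equivalent, so $M\equiv M'$ by Proposition 4.5.

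Only finitely many epsilon symbols occur in $\chi$ and its nested labels. By Proposition 5.1 and recursion on nesting, they have $L$-definable interpretations satisfying the critical axioms for every value of one extra parameter $w$. Let $\chi^\circ(w)$ be the resulting translation of $\chi$.

By Łoś's theorem, there is $k$ such that the same definitions work in both $M_k$ and $M'_k$, and these structures agree on $\exists w\,\chi^\circ(w)$. Choose $w$ in each structure so that the values of $\chi^\circ(w)$ agree. Extending to the remaining symbols contradicts the choice of the counterexample. ∎

**Theorem 6.3 (Elimination without equality).** *Every intensionally invariant equality-free sentence is equivalent, on finite structures, to a first-order sentence without equality.*

*Proof.* Let $\chi$ be such a sentence. Suppose $p:A'\to A$ is a surjection of finite structures and the relations of $A'$ are pulled back along $p$. Using a section of $p$, lift an interpretation of the symbols with equality-free labels from $A$ to $A'$. By induction, equality-free formulae retain their values and the critical axioms hold. Invariance therefore gives $A'\models\chi$ if and only if $A\models\chi$.

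This applies to blow-ups. By Theorem 6.2, the class defined by $\chi$ is closed under $\equiv_k$ for some $k$. So it is defined by a first-order sentence $\chi^*$.

Write $x\approx y$ if substituting $y$ for $x$ in any one position of any relation never changes its value. This congruence is definable without equality. Replace equality in $\chi^*$ by $\approx$. The resulting sentence holds in $A$ exactly when $A/{\approx}$ satisfies $\chi$. By the first paragraph, this is equivalent to $A\models\chi$. ∎

**Theorem 6.4 (The strength of extensionality).** *For a signature with two binary relations,*
$$\mathrm{FO}\subsetneq\mathrm{Inv}_{\rm int}\subsetneq\mathrm{Inv}_{\rm ext}.$$
*The second separation is witnessed by an equality-free sentence.*

*Proof.* Let $\mathsf T_h$ be the perfect binary tree of height $h$, with the ancestor order $\sqsubseteq$ and the equal-depth relation $\sim$. Among finite structures, these trees are first-order axiomatizable. One requires a rooted tree order in which every non-leaf has two children. The root is $\sim$-related only to itself, two other nodes are related exactly when their parents are, and all leaves are related.

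Write $x\approx y$ for $x\sqsubseteq y\sqsubseteq x$. An equality-free sentence $\pi$ says that $\approx$ is a congruence whose quotient is some $\mathsf T_h$. Let $\mathrm{Child}(x,y)$ express the child relation of the quotient. Call $y$ *marked* if
$$\exists x\,\bigl(\mathrm{Child}(x,y)\wedge y\approx\varepsilon_{\mathrm{Child}}(x)\bigr).$$
Let $\chi$ say that $\pi$ holds and that some branch ends in a marked leaf, while its non-root nodes are alternately marked and unmarked, starting with a marked one. The alternating branch is Potthoff's device for order-invariance [16].

Under an extensional interpretation, $\varepsilon_{\mathrm{Child}}(x)$ depends only on the $\approx$-class of $x$. So exactly one child of each non-leaf of the quotient is marked. The alternating branch is unique, and $\chi$ holds exactly when $\pi$ holds and $h$ is odd. Thus $\chi$ is extensionally invariant. If $\approx$ is equality, the same reasoning applies to every intensional interpretation. Hence
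$$\chi\wedge\forall x\forall y\,(x\approx y\to x=y)$$
is intensionally invariant and defines the trees $\mathsf T_h$ of odd height.

For each $k$, we have $\mathsf T_h\equiv_k\mathsf T_{h+1}$ when $h$ is large. Duplicator simulates a winning $2k$-round game on the two linear orders of depths, with endpoints matched. She keeps the depths of all pairwise meets of chosen nodes matched.

Given a new node $x$, let $u$ be its last ancestor on the paths to earlier chosen nodes, counting the root. She plays the depths of $u$ and $x$ in the simulated game, and takes the corresponding node $u'$ on the corresponding path. If $x=u$, she answers $u'$. Otherwise $u$ has a child outside the old paths, and so does $u'$. She answers with a node of the required depth in that child's subtree. The depths of meets remain matched, and they determine all atomic formulae.

This proves the first separation. For the second, $\chi$ distinguishes every blow-up of $\mathsf T_h$ from every blow-up of $\mathsf T_{h+1}$. By Theorem 6.2, no intensionally invariant sentence does so for all $h$. ∎

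### 6.3 Order-invariance on a class

**Theorem 6.5 (Relative separation from order).** *There are a class $\mathcal K$ of finite structures with one ternary relation and a first-order sentence that is order-invariant on $\mathcal K$, such that no epsilon sentence extensionally invariant on $\mathcal K$ is equivalent to it on $\mathcal K$.*

*Proof.* Say that $x$ *codes* the graph $\{\{u,v\}\subseteq I:R_N(u,v,x)\}$ on a set $I\subseteq[N]$. Call $I$ *full* if every graph on $I$ is coded.

Suppose $|I|=s\le\sqrt{\log_2N}$. For random $\mathrm{ch}$, each $x\notin I$ codes a given graph with probability at least $3^{-s(s-1)/2}\ge N^{-0.8}$, independently of the other $x$. A union bound shows that all such sets $I$ are full with probability tending to $1$. Impose this at the first stage of Proposition 4.1.

Let $\mathcal K$ consist of the structures $([N],R_N)$ with $N=2^{4^j}$ and $j$ large. Given any linear order, let $s$ be the size of the longest full initial segment. Then $s\ge2^j$. Counting graphs gives $2^{s(s-1)/2}\le N$, so $s<2^{j+1}$. Hence $j=\lfloor\log_2s\rfloor$.

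Fullness is first-order: the empty graph is coded, and coded graphs are closed under adding an edge. On this segment we can therefore quantify over graphs, and over sets by coding them as stars. Identify the segment with $[s]$. The graph $\{\{u,2u\}:2u\le s\}$ is definable by its recursion along the order. So is the set of powers of $4$ in $[s]$. The integer $j$ is even exactly when twice the largest such power exceeds $s$.

Thus one order-invariant sentence expresses on $\mathcal K$ that $j$ is even. By Theorem 6.1(2), every sentence extensionally invariant on $\mathcal K$ is eventually constant there. (Cf. [6] for obtaining arithmetic on small sets from random relations.) ∎

## 7 Scope

**Remark 7.1 (Substitutivity).** The interpretations in Theorem 6.2 can also be made to satisfy all substitution equations
$$\varepsilon_{\varphi(\bar t,y)}(\bar z)=\varepsilon_\varphi(\bar t(\bar z))$$
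of the kind considered in [13, Sec. 5.2]. Rewrite terms in ordinary epsilon notation, and assign Skolem functions only to their Hilbert–Bernays epsilon types, by recursion on rank (cf. [20, Sec. 3.3]). Substitution does not change the epsilon type, and the proof again needs only finitely many definable functions. The second separation in Theorem 6.4 therefore persists when the intensional calculus is made substitutive.

**Remark 7.2 (Random choice).** Theorem 6.1 is consistent with the almost sure definability of order in [10]. The function $\mathrm{ch}$ is used only on sets of bounded size, and $\varepsilon_N$ is far from uniformly random.

**Remark 7.3 (What is not proved).** All results concern classical, two-valued semantics. Theorem 6.5 requires invariance only on $\mathcal K$. We do not decide whether $\mathrm{Inv}_{\rm ext}=\mathrm{Inv}_<$ when invariance is required on all finite structures. The proofs use compactness and give no explicit bounds for $h$ in Theorem 6.1 or $k$ in Theorem 6.2.
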